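# Exact minimax constants for projective and low-rank tensor product models

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In their discussion of Hoffmann and Lepski [5], Brown and Lin [1] (BL below) obtain the space of an interaction by completing the finite sums of products of univariate Sobolev functions. They make two points about the resulting model. By a result of Lin [11], the number of variables enters the optimal rate only through a power of a logarithm. Also, estimation is fully adaptive in the sense of random normalizing factors (RNF).

The completion in BL uses the Hilbert norm, which is one of many norms induced by the factors. The strongest is the projective norm, whose ball is the convex hull of the products. It is the natural norm for a mixture of product functions or for the covariance of a smooth process. We ask what an additional variable costs, exactly, in such a model, and whether the statistician has to know the norm.

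We work in the white noise model with squared $L_2$ loss, a fixed number $d\ge2$ of variables and smoothness $m>1/2$. Our main result concerns classes that are stable under contractions of the factors and whose singular values decay like $r^{-\gamma}$ for some $\gamma>1/2$. These include the projective ball, the functions of bounded rank in BL's ball, and all ANOVA submodels of either. We find the exact asymptotic minimax risk of every such class and show that one estimator attains all of these risks. The rate is the univariate one. For the projective ball the constant has a closed form. With $m=1$, radius 1 and noise level $\varepsilon$, for example, the minimax risk is asymptotic to
$$
\Big[\tfrac34\,d^2\big(1-\tfrac1d\big)^{d-1}\big(\tfrac{\pi^2}{6}\big)^{d-1}\Big]^{1/3}\varepsilon^{4/3}.
$$
We also show that full RNF adaptation for variable selection, at a fixed level, holds for every cross norm if and only if $m\ge1-1/d$.

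The closest results on rates that we know concern two factors. Wong and Zhang [17] use Schatten penalties in a periodic tensor product Sobolev space and reach the univariate rate up to a logarithm. Koltchinskii, Lounici and Tsybakov [10] reach it for covariance functions of fixed rank. Exact constants go back to Pinsker [13]. Matsuda [12] extended Pinsker's theorem to ellipsoids of vector-valued sequences and attained the constant by applying the estimator of Efron and Morris [4] in blocks. We borrow that device. Our classes need not be ellipsoids, or even convex, and linear estimators can miss their rate.

**2. Tensor product formulations.** We observe
$$
Y_k=\theta_k+\varepsilon\xi_k,\qquad k\in\{1,2,\dots\}^d,
$$
with independent standard normal $\xi_k$. The $\theta_k$ are coefficients in a product basis whose first univariate element is the constant function. Our indices are those of BL increased by one.

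A *tensor* is a finite sum of products $x_1\otimes\cdots\otimes x_d$ with $x_i\in\ell_2$. A tensor $T$ determines the signal
$$
\theta_k=(k_1\cdots k_d)^{-m}T_k .
$$
For a set $\mathcal T$ of tensors put
$$
R_\varepsilon(\mathcal T)=\inf_{\hat\theta}\sup_{T\in\mathcal T}E\|\hat\theta-\theta\|^2 .
$$
Unmarked norms are $\ell_2$ norms, for matrices as well. Risk functions are lower semicontinuous in $\theta$, so taking the closure of a class of signals changes no maximal risk.

The projective and injective norms are
$$
\|T\|_\wedge=\inf\Big\{\sum_n\prod_i\|x_{ni}\|:\ T=\sum_n\bigotimes_i x_{ni}\Big\},\qquad
\|T\|_\vee=\sup_{\|x_i\|\le1}\langle T,x_1\otimes\cdots\otimes x_d\rangle .
$$
By a *cross norm* we mean any norm between these two. The Hilbert ball $\|T\|\le L$ is the ellipsoid of BL. Its minimax risk has order
$$
\big[\varepsilon^2(\log 1/\varepsilon)^{d-1}\big]^{2m/(2m+1)}. \tag{1}
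$$

A family $\mathcal M$ of subsets of $\{1,\dots,d\}$ defines an *ANOVA submodel* of $\mathcal T$. It consists of those $T\in\mathcal T$ for which $T_k=0$ unless $\{i:k_i>1\}\in\mathcal M$. When $\mathcal M$ consists of all subsets of a nonempty set $S$, we get the variable selection model $\mathcal T_S$.

Let $T_{(i)}$ be $T$ arranged as a matrix with row index $k_i$. Write $s_1\ge s_2\ge\cdots$ for singular values and $e_1,e_2,\dots$ for the coordinate vectors. We use two conditions.

- **(C1)** If $T\in\mathcal T$ and $B_1,\dots,B_d$ are linear contractions of $\ell_2$ with $B_ie_1=e_1$, then $(B_1\otimes\cdots\otimes B_d)T\in\mathcal T$.
- **(C2)** There are $\gamma>1/2$ and $C<\infty$ such that $s_r(T_{(i)})\le Cr^{-\gamma}$ for all $T\in\mathcal T$ and all $i,r$.

Both hold for the projective ball, since the trace norm of $T_{(i)}$ is at most $\|T\|_\wedge$. They hold for a ball defined by the sum of the Schatten norms of the $T_{(i)}$, of any order below 2. They also hold for the tensors of bounded rank, or bounded Tucker rank, in the Hilbert ball. A contraction that fixes $e_1$ preserves its orthogonal complement, so both conditions pass to every ANOVA submodel. Note that (C2) bounds $\|T\|$.

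**3. Exact constants.** Put
$$
q=\frac2{2m+1}<1,\qquad P_m=(2m+1)^{1/(2m+1)}\Big(\frac m{m+1}\Big)^{2m/(2m+1)} .
$$
Then $P_m$ is Pinsker's constant and $\varepsilon^{2-q}=\varepsilon^{4m/(2m+1)}$ is the univariate rate.

Given an integer $\ell\ge2$, call a frequency *low* if it is less than $\ell$ and *high* otherwise. The *core* consists of the indices $k$ with all coordinates low. The *$i$th arm* consists of those for which $k_i$ is the only high coordinate. Let $U_i(T,\ell)$ be the matrix with entries
$$
T_k\prod_{j\ne i}k_j^{-m},\qquad k\text{ in the $i$th arm}.
$$
Its rows are indexed by $k_i$, and it has $p=(\ell-1)^{d-1}$ columns. Define
$$
\Gamma(\mathcal T)=\sup_{\ell\ge2}\ \sup_{T\in\mathcal T}\ \sum_{i=1}^d\sum_r s_r\big(U_i(T,\ell)\big)^q .
$$

**Theorem 1.** *There is an estimator $\theta^*$, depending only on $Y$, $d$ and $\varepsilon$, with the following property. For every $m>1/2$ and every nonempty $\mathcal T$ satisfying (C1) and (C2), $\Gamma(\mathcal T)$ is finite and*
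$$
\lim_{\varepsilon\to0}\frac{R_\varepsilon(\mathcal T)}{\varepsilon^{2-q}}
=\lim_{\varepsilon\to0}\ \sup_{T\in\mathcal T}\frac{E\|\theta^*-\theta\|^2}{\varepsilon^{2-q}}
=P_m\,\Gamma(\mathcal T).
$$

The limit is positive unless all functions in the class are constant, since (C1) lets us move any other nonzero coefficient into an arm. Thus $\theta^*$ is asymptotically minimax without knowledge of the norm, rank, radius, smoothness or ANOVA submodel. The Hilbert ball satisfies (C1) and the inequality in (C2) with $\gamma=1/2$. By (1), that value of $\gamma$ cannot be admitted.

**Theorem 2.** *Let $m>1/2$. For $\mathcal T=\{\|T\|_\wedge\le L\}$,*
$$
\Gamma(\mathcal T)=\Big[L^2\,d^{2m}\Big(1-\frac1d\Big)^{d-1}\zeta\Big(\frac{2m}{2m-1}\Big)^{(2m-1)(d-1)}\Big]^{1/(2m+1)}, \tag{2}
$$
*where $\zeta$ is Riemann's zeta function. For $\mathcal T_S$, replace $d$ by $|S|$, with $0^0=1$. For the class of single products of norm at most $L$, omit the zeta factor.*

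The zeta factor is therefore the entire price of passing from one product to arbitrary mixtures of products.

Nonlinearity is needed even for single products, for the reason given by Donoho, Liu and MacGibbon [3]. Consider a linear estimator with diagonal entries $c_k$. At $T=L\,e_{k_1}\otimes\cdots\otimes e_{k_d}$ its risk is at least
$$
(1-c_k)^2L^2(k_1\cdots k_d)^{-2m}+\varepsilon^2\sum_l c_l^2 .
$$
The supremum over $k$ is the maximal risk of $(c_kY_k)$ on the Hilbert ball. So every linear estimator pays at least the rate (1).

In the proofs, $c$ and $C$ are positive constants that may depend on $d$, $m$ and the class. For $\sigma>0$ we define Pinsker's cutoff $K(\sigma)$ by
$$
K^{2m+1}=\frac{(m+1)(2m+1)}m\,\frac{\sigma^2}{\varepsilon^2}.
$$
Direct calculation gives
$$
\sigma^2K^{-2m}+\varepsilon^2K\int_0^1(1-x^m)^2dx=\frac m{m+1}\,\varepsilon^2K=P_m\sigma^q\varepsilon^{2-q}. \tag{3}
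$$

**3.1. The upper bound.** We need two facts about an $M\times Q$ matrix $X=\Theta+\varepsilon Z$, where $Z$ has independent standard normal entries. The first is Corollary 3.1 of [12]. If $M\ge Q+2$, the Efron–Morris estimator
$$
\hat\Theta=X\big(I-(M-Q-1)\varepsilon^2(X^\top X)^{-1}\big)
$$
satisfies
$$
E\|\hat\Theta-\Theta\|^2\le\min_W E\|XW-\Theta\|^2+2Q(Q+1)\varepsilon^2, \tag{4}
$$
where $W$ ranges over nonrandom $Q\times Q$ matrices. The second is a version of a familiar thresholding bound; compare [9].

**Lemma 1.** *Let $\Phi$ replace each singular value $s$ of a matrix by $(s-\tau)_+$, where $\tau=2\varepsilon(\sqrt M+\sqrt Q)$. Then*
$$
E\|\Phi(X)-\Theta\|^2\le C\sum_r\min\{s_r(\Theta)^2,\tau^2\}+C\varepsilon^2Me^{-M/2}.
$$

*Proof.* Write $\Theta=\Theta_1+\Theta_2$, where $\Theta_1$ carries the $r_0$ singular values exceeding $\tau$. Write $\varepsilon Z=Z_1+Z_2$ with $Z_2=\Phi(\varepsilon Z)$, so that $\|Z_1\|_{\rm op}\le\tau$. The map $\Phi$ is the proximal map of $\tau$ times the trace norm, and so is 1-Lipschitz. Hence
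$$
\|\Phi(X)-\Theta\|\le\|\Phi(\Theta_1+Z_1)-\Theta_1\|+2\|\Theta_2\|+\|Z_2\| .
$$
By Weyl's inequality $\Phi(\Theta_1+Z_1)$ has rank at most $r_0$. The first matrix on the right thus has rank at most $2r_0$ and operator norm at most $2\tau$, so its squared norm is at most $8r_0\tau^2$. Finally, the bound $P(\|Z\|_{\rm op}>\sqrt M+\sqrt Q+t)\le e^{-t^2/2}$ of [2] gives $E\|Z_2\|^2\le2\varepsilon^2Me^{-M/2}$. ∎

We now define $\theta^*$ for small $\varepsilon$. Let $\ell$ be the least power of 2 that is at least $\max(4,\log1/\varepsilon)$, and let $I_j=\{2^j,\dots,2^{j+1}-1\}$.

1. On the core, and on the rows $k_i<\ell^{d+1}$ of each arm $i$, put $\theta^*_k=Y_k$.
2. In each arm, cut every $I_j$ with $\ell^{d+1}\le2^j\le\varepsilon^{-2}$ into $\ell$ equal intervals. Each interval gives a matrix with $p$ columns and at least $\ell^d\ge p+2$ rows. Apply the Efron–Morris estimator to it. Estimate all later rows by zero.
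3. The indices with two or more high coordinates form a union of boxes $I_{j_1}\times\cdots\times I_{j_d}$. Arrange each box as a matrix whose rows run along a longest side, and apply $\Phi$.

First we check that $\Gamma(\mathcal T)$ is finite. We have $U_i=T^{[i]}D$, where $T^{[i]}$ is the submatrix of $T_{(i)}$ on the $i$th arm and $D$ is diagonal with entries $\prod_{j\ne i}k_j^{-m}$. Horn's inequality ([6], Theorem 3.3.14) gives
$$
\sum_rs_r(U_i)^q\le\sum_rs_r(T^{[i]})^q\,s_r(D)^q. \tag{5}
$$
For $0<m'<m$ we have $\sum_r s_r(D)^{1/m'}\le\zeta(m/m')^{d-1}$, so $s_r(D)\le Cr^{-m'}$ uniformly in $\ell$. Since $\gamma>1/2$, we can choose $m'$ with $q(\gamma+m')>1$. Then (C2) bounds (5) uniformly.

*The arms.* Step 1 and the last terms of (4) together cost $\varepsilon^2$ times a power of $\log1/\varepsilon$. The rows estimated by zero cost at most $\varepsilon^{4m}\|T\|^2$. Both amounts are $o(\varepsilon^{2-q})$.

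Fix an arm. Let $V$ be an orthogonal matrix of right singular vectors of $U_i$, so that the columns of $U_iV$ have norms $\sigma_r=s_r(U_i)$. Row $k$ of the signal is $k^{-m}$ times row $k$ of $U_i$. On the interval beginning at $b$, use (4) with
$$
W=V\operatorname{diag}(w_r)V^\top,\qquad w_r=\big(1-(b/K(\sigma_r))^m\big)_+ ,
$$
taking $w_r=0$ if $\sigma_r=0$.

On this interval $b\le k\le(1+1/\ell)b$, and so $1-w_r\le(k/K(\sigma_r))^m$. Summed over all intervals, the squared bias in direction $r$ is therefore at most $\sigma_r^2K(\sigma_r)^{-2m}$. The variance is at most
$$
\varepsilon^2\sum_{k\ge1}\Big(1-\Big(\frac k{(1+1/\ell)K(\sigma_r)}\Big)^m\Big)_+^2
\le\Big(1+\frac1\ell\Big)\varepsilon^2K(\sigma_r)\int_0^1(1-x^m)^2dx .
$$
By (3), the core and the arms contribute at most $(P_m\Gamma(\mathcal T)+o(1))\varepsilon^{2-q}$, uniformly on $\mathcal T$.

*The remaining boxes.* Consider a box with longest side $M$, and let $Q$ be the product of its other sides. Put $N=MQ$ and $Q'=\min(M,Q)$. Then
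$$
Q\ge\ell,\qquad Q'\ge Q^{1/(d-1)},\qquad \tau^2\le C\varepsilon^2N/Q' .
$$
The signal matrix $\Theta$ has rank at most $Q'$, and (C2) gives $s_r(\Theta)\le CN^{-m}r^{-\gamma}$. With $\lambda=1-1/(2\gamma)\in(0,1)$, it follows that
$$
\sum_r\min\{s_r(\Theta)^2,\tau^2\}\le C\min\big\{N\varepsilon^2,\ N^{-2m},\ \tau^{2\lambda}N^{-2m(1-\lambda)}\big\}.
$$
Write $N=x\varepsilon^{-q}$ and $y=\max(x,1/x)$. The right side is at most
$$
C\varepsilon^{2-q}\min\big\{x,\ x^{-2m},\ Q'^{-\lambda}x^{\lambda-2m(1-\lambda)}\big\}
\le C\varepsilon^{2-q}\min\big\{y^{-1},\ Q^{-\lambda/(d-1)}y^{2m}\big\}.
$$

Fix the longest direction and the other sides, and sum over the dyadic values of $M$. The sums are geometric, and the result is at most
$$
C\varepsilon^{2-q}Q^{-\lambda/((d-1)(2m+1))}.
$$
A negative power of $Q$ is summable over the other $d-1$ dyadic sides. Since $Q\ge\ell\to\infty$, the total is $o(\varepsilon^{2-q})$. The exponential terms in Lemma 1 sum to $O(\varepsilon^2)$, because at most $d(1+\log_2M)^{d-1}$ boxes have longest side $M$. This proves the upper bound in Theorem 1.

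**3.2. The lower bound.** We use (C1) to replace the left singular vectors of the arms by random vectors drawn from Pinsker's priors. This also changes coefficients outside the arms, but by too little to be detected.

Fix $T\in\mathcal T$, $\ell\ge2$ and a small $\eta>0$. Constants in this subsection may depend on all three. Take singular value decompositions
$$
U_i(T,\ell)=\sum_r\sigma_{ir}u_{ir}v_{ir}^\top
$$
with $\sigma_{ir}>0$, and put $K_{ir}=K(\sigma_{ir})$. There are finitely many terms, and we may assume there is at least one. Each $K_{ir}$ has order $\varepsilon^{-q}$, so $\eta K_{ir}\ge\ell$ for small $\varepsilon$.

For $\eta K_{ir}<k\le K_{ir}$, draw independently
$$
g_{ir}(k)\sim N\Big(0,\ (1-\eta)\varepsilon^2\big[(K_{ir}/k)^m-1\big]\Big).
$$
Put $g_{ir}(k)=0$ for other $k$, and $h_{ir}(k)=k^mg_{ir}(k)/\sigma_{ir}$. A Riemann sum and the definition of $K$ give
$$
E\|h_{ir}\|^2\le1-\eta+o(1),\qquad \max_k\operatorname{Var}h_{ir}(k)=O(\varepsilon^q).
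$$
For each $i$, the Gram matrix of the $h_{ir}$ has a diagonal expectation, and the variances of its entries tend to zero. Hence the event $G$ that all $d$ Gram matrices have operator norm at most 1 has probability tending to 1.

Let $\Pi$ be the projection on the low frequencies, and put
$$
B_i=\Pi+\sum_rh_{ir}u_{ir}^\top,\qquad T_h=(B_1\otimes\cdots\otimes B_d)T .
$$
On $G$ each $B_i$ is a contraction fixing $e_1$, so $T_h\in\mathcal T$. Its signal $\theta_h$ has three parts.

- The core does not depend on $h$.
- The $i$th arm is $\sum_rg_{ir}v_{ir}^\top$. Let $\psi_h$ denote the collection of all arms. On $G$ we have $\|\psi_h\|^2\le\sum_{i,r}\sigma_{ir}^2(\eta K_{ir})^{-2m}\le C_0\varepsilon^{2-q}$.
- Every other nonzero coefficient has two coordinates exceeding $\eta\min K_{ir}$. On $G$ this part has norm at most $(\eta\min K_{ir})^{-2m}\|T\|=O(\varepsilon^{2-q})$.

Let $\theta_h^0$ be $\theta_h$ without the third part. On $G$, the laws of $Y$ under $\theta_h$ and $\theta_h^0$ differ in total variation by $O(\varepsilon^{1-q})=o(1)$.

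Take any estimator, and let $\hat\psi$ be its restriction to the arms, projected on the ball $\|\psi\|^2\le C_0\varepsilon^{2-q}$. On $G$ the projection does not increase the loss, and the loss of $\hat\psi$ is at most $4C_0\varepsilon^{2-q}$. Thus the maximal risk of the estimator is at least
$$
E\big[1_G\,E_{\theta_h}\|\hat\psi-\psi_h\|^2\big]
\ge E\big[1_G\,E_{\theta^0_h}\|\hat\psi-\psi_h\|^2\big]-o(\varepsilon^{2-q}).
$$
Since $E\|\psi_h\|^4=O(\varepsilon^{4-2q})$, the Cauchy–Schwarz inequality lets us remove $1_G$ at a further cost of $o(\varepsilon^{2-q})$.

After a rotation of the columns in each arm, what remains is the estimation of the independent normal variables $g_{ir}(k)$ in independent noise. Its Bayes risk is at least
$$
(1-\eta)\varepsilon^2\sum_{i,r}\ \sum_{\eta K_{ir}<k\le K_{ir}}\big(1-(k/K_{ir})^m\big)
\ge(1-\eta)\Big(\frac m{m+1}-\eta-o(1)\Big)\varepsilon^2\sum_{i,r}K_{ir}.
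$$
Let $\varepsilon\to0$ and then $\eta\to0$. By (3),
$$
\liminf_{\varepsilon\to0}\varepsilon^{q-2}R_\varepsilon(\mathcal T)\ge P_m\sum_{i,r}\sigma_{ir}^q .
$$
Taking the supremum over $T$ and $\ell$ completes the proof of Theorem 1. ∎

**3.3. The projective model.** To prove Theorem 2, put
$$
\nu=\frac{2m}{2m-1},\qquad \kappa=d^{-1/2}(1-1/d)^{(d-1)/2}.
$$
The right side of (2) is $d(L\kappa)^q\zeta(\nu)^{(d-1)(1-q)}$. We will use the identities $mq/(1-q)=q(\nu+m)=\nu$.

For $t_1,\dots,t_d\in[0,\pi/2]$,
$$
\sum_i\sin t_i\prod_{j\ne i}\cos t_j\le d\kappa . \tag{6}
$$
This extremal problem is known from the geometric entanglement of the W state; see Wei and Goldbart [16]. Here is a short proof. As a function of two of the angles, the left side is $a\sin(t_1+t_2)+b\cos t_1\cos t_2$ with $a,b\ge0$. Replacing both angles by their mean does not decrease it. Hence a maximizer with the least $\sum t_i^2$ has all angles equal. The maximum of $\sin t\cos^{d-1}t$ is $\kappa$, attained at $\sin^2t=1/d$.

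Suppose $T$ is a product of unit vectors whose high parts have norms $\sin t_i$. Then $T^{[i]}$ has rank at most one, and its trace norm $\|T^{[i]}\|_1$ is the $i$th term in (6). By convexity,
$$
\sum_i\|T^{[i]}\|_1\le Ld\kappa\qquad\text{whenever }\|T\|_\wedge\le L .
$$
Now (5), Hölder's inequality and the concavity of $x^q$ give
$$
\sum_{i,r}s_r(U_i)^q\le\big(\operatorname{tr}D^{q/(1-q)}\big)^{1-q}\sum_i\|T^{[i]}\|_1^q
\le\zeta(\nu)^{(d-1)(1-q)}\,d(L\kappa)^q .
$$

For the reverse inequality we need one tensor that is extremal in all $d$ arms at once. Let $\zeta_\ell=\sum_{n<\ell}n^{-\nu}$, and let $\omega(n)=n^{-\nu}/\zeta_\ell$ for low $n$. For $l$ in the core, write $l_{-i}$ for $l$ without its $i$th coordinate. For each $i$ choose orthonormal vectors $u_{i,l_{-i}}$ supported on the high frequencies. With $\sin^2t=1/d$, put
$$
T=L\sum_{l\in\text{core}}\ \prod_{j=1}^d\omega(l_j)\ \bigotimes_{i=1}^d\big(\cos t\;e_{l_i}+\sin t\;u_{i,l_{-i}}\big).
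$$
This is $L$ times a convex combination of products of unit vectors, so $\|T\|_\wedge\le L$.

In the $i$th arm the variable $l_i$ sums out. The columns of $U_i$ are therefore orthogonal, with norms $L\kappa\prod_{j\ne i}\omega(l_j)l_j^{-m}$. Hence
$$
\sum_{i,r}s_r(U_i)^q=d(L\kappa)^q\Big(\sum_{n<\ell}\omega(n)^qn^{-mq}\Big)^{d-1}=d(L\kappa)^q\zeta_\ell^{(d-1)(1-q)} .
$$
Letting $\ell\to\infty$ proves (2).

A member of $\mathcal T_S$ is a tensor in the variables of $S$, multiplied by $e_1$ in each other variable. The extra factors do not change the projective norm, and the arms outside $S$ vanish. This gives the second assertion. For a single product, $U_i$ has rank at most one and $\|D\|_{\rm op}=1$, so (6) gives $\Gamma\le d(L\kappa)^q$. The tensor above with $\ell=2$ is a single product and attains this bound. ∎

**4. Random normalizing factors.** We turn to BL's second conclusion and now allow every cross norm. Let $\mathcal T$ be its ball of radius $L>0$. As in BL, we use squared loss and keep the level $\alpha$ fixed.

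Call a pair $(\hat\theta,\hat\rho)$ with $\hat\rho>0$ *honest* if
$$
\limsup_{\varepsilon\to0}\ \sup_{\mathcal T}E\big[\hat\rho^{-2}\|\hat\theta-\theta\|^2\big]<\infty .
$$
Call it *fully adaptive to $S$* if, in addition, for each $\alpha>0$ there is a $C_\alpha$ with
$$
\liminf_{\varepsilon\to0}\ \inf_{\mathcal T_S}P\big(\hat\rho^2\le C_\alpha R_\varepsilon(\mathcal T_S)\big)\ge1-\alpha .
$$
For $1\le s\le d$ put $\mu_s=m-\frac12+\frac1{2s}$.

**Theorem 3.** *Let $m>1/2$.*

*(a) If $m\ge1-1/d$, then for every cross norm there is one pair that is fully adaptive to all nonempty $S$.*

*(b) For the injective norm and $|S|=s\ge1$, the risk $R_\varepsilon(\mathcal T_S)$ has order $\varepsilon^{4\mu_s/(2\mu_s+1)}$. Full adaptation to $S$ is possible if and only if*
$$
m\ge\frac12+\frac1{2s}-\frac1d .
$$
*In particular, the condition in (a) is necessary.*

**4.1. The injective model.** Write $\mu=\mu_d$, and let $\Sigma_\vee$ be the closure of the set of signals with $\|T\|_\vee\le L$. This convex set contains the signals of every cross norm ball of radius $L$.

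**Lemma 2.** *(i) For each $N\ge1$ there is an index set $J$ with $|J|\le CN$ such that $\sum_{k\notin J}\theta_k^2\le CN^{-2\mu}$ on $\Sigma_\vee$.*

*(ii) Let $N=2^{td}$. Let $\theta_k=\pm a$ with independent uniform signs on $I_t^d$, and $\theta_k=0$ elsewhere. If $0<a\le cN^{-\mu-1/2}$ with $c$ small enough, then $\|T\|_\vee\le L$ with probability tending to 1 as $t\to\infty$.*

*Proof.* (i) For the box $I_{j_1}\times\cdots\times I_{j_d}$ put $|j|=\sum j_i$ and $b(j)=\max j_i-|j|/d$. Fixing all but one coordinate of $T$ leaves a vector of norm at most $L$. The box consists of $2^{|j|-\max j_i}$ lines along a longest side. So the squared norm of $\theta$ on the box is at most
$$
L^2\,2^{|j|-\max j_i-2m|j|}=L^2\,2^{-2\mu|j|-b(j)} .
$$

Let $J$ be the union of the boxes with $2^{2\mu|j|+b(j)/2}\le N^{2\mu}$. Divide the vectors $j$ into rays $j^0+n(1,\dots,1)$, $n\ge0$, with $\min j^0_i=0$. On a ray $b$ is constant and at least $\max j_i^0/d$. By geometric summation, the ray contributes at most $CN2^{-b/(4\mu)}$ to $|J|$ and at most $CN^{-2\mu}2^{-b/2}$ to the tail. Both bounds are summable over $j^0$.

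(ii) We use the usual net argument, as in [15]. Put $M=2^t$. The injective norm of the array of signs is at most twice its maximum over products of vectors from a $1/(2d)$-net of the unit sphere of $\mathbb R^M$. The net can be chosen so that there are at most $(1+4d)^{dM}$ such products. By Hoeffding's inequality the norm is at most $C\sqrt M$ with probability tending to 1. On this event
$$
\|T\|_\vee\le Ca(2M)^{dm}\sqrt M=C'aN^{\mu+1/2}.\qquad∎
$$

The rate in (b) follows by taking $N$ of order $\varepsilon^{-2/(2\mu+1)}$. Keeping $Y_k$ on $J$ and estimating the rest by zero gives risk $O(N\varepsilon^2)$.

For the lower bound, use (ii) with $a=\varepsilon$ and the largest admissible $t$. The Bayes risk is at least $cN\varepsilon^2$. On the support of this prior it does no harm to clip an estimator to $[-\varepsilon,\varepsilon]$ on the cube and set it to zero elsewhere. The exceptional signs then contribute only $o(N\varepsilon^2)$. The same argument in $s$ variables gives the rate on $\mathcal T_S$.

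**4.2. Adaptation.** Put
$$
N=\varepsilon^{-4/(4\mu+1)},\qquad \delta^2=\varepsilon^2\sqrt N=N^{-2\mu}.
$$
For any cross norm we construct an honest pair such that
$$
\sup_{\mathcal T_S}E\hat\rho^2\le C\big(R_\varepsilon(\mathcal T_S)+\delta^2\big)\qquad\text{for all nonempty }S. \tag{7}
$$
The method is estimation of the loss on an independent sample, as in Juditsky and Lambert-Lacroix [8] and Robins and van der Vaart [14].

By adding and subtracting independent noise, form independent copies $Y'$ and $Y''$ with noise variance $2\varepsilon^2$. Since $\mathcal T_S$ is convex and contains 0, rescaling gives $R_{\sqrt2\varepsilon}(\mathcal T_S)\le2R_\varepsilon(\mathcal T_S)$. So there is an estimator $\hat\theta^S$, based on $Y'$, with risk at most $3R_\varepsilon(\mathcal T_S)$ on $\mathcal T_S$. By projection we may take its values in $\Sigma_\vee$. With $J$ from Lemma 2, put
$$
V_S=\sum_{k\in J}\big[(Y''_k-\hat\theta^S_k)^2-2\varepsilon^2\big],\qquad \rho_S^2=\delta^2+(V_S)_+ .
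$$

Given $Y'$, the variable $V_S$ has mean $\Delta=\sum_{k\in J}(\hat\theta_k^S-\theta_k)^2$ and variance
$$
8\varepsilon^4|J|+8\varepsilon^2\Delta\le C\delta^2(\delta^2+\Delta).
$$
Hence $E(\rho_S^2\mid Y')\le C(\delta^2+\Delta)$. Throughout $\mathcal T$, Lemma 2 gives $\|\hat\theta^S-\theta\|^2\le\Delta+C\delta^2$. When $\Delta\ge\delta^2$, Chebyshev's inequality gives $P(V_S<\Delta/2\mid Y')\le C\delta^2/\Delta$. Since $\rho_S\ge\delta$, these facts imply
$$
\sup_{\mathcal T}E\big[\rho_S^{-2}\|\hat\theta^S-\theta\|^2\big]\le C .
$$

Among the pairs $(\hat\theta^S,\rho_S)$ and the pair $(\hat\theta^{\{1,\dots,d\}},R_\varepsilon(\mathcal T)^{1/2})$, choose one with the smallest second member. Its normalized loss is at most the sum of all the normalized losses, so it is honest. It also satisfies (7).

Each $\mathcal T_S$ contains a univariate Sobolev ball, so $R_\varepsilon(\mathcal T_S)\ge c\varepsilon^{2-q}$. This dominates $\delta^2$ when $m\le2\mu$, that is, when $m\ge1-1/d$. Markov's inequality now gives (a). For the injective norm, $\delta^2=O(R_\varepsilon(\mathcal T_S))$ exactly when $\mu_s\le2\mu$, which is the condition in (b).

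It remains to treat the injective norm with $\mu_s>2\mu$. Then $\varphi^2=R_\varepsilon(\mathcal T_S)$ is $o(\delta^2)$. We use Ingster's testing argument [7]. In Lemma 2(ii) take $a=\frac12\varepsilon N^{-1/4}$, where $N=2^{td}$ is now the largest admissible value. Every signal of this prior has norm of order $\delta$. The $\chi^2$ divergence of the mixture from pure noise is
$$
\cosh^N(a^2/\varepsilon^2)-1\le e^{1/32}-1,
$$
so their total variation distance is less than $1/8$.

Suppose a fully adaptive pair exists. For large $C$ and small $\varepsilon$, the event $\{\hat\rho\le C\varphi,\ \|\hat\theta\|\le C\varphi\}$ has probability at least $3/4$ at $\theta=0$. It therefore has probability at least $1/2$ at some signal of the prior that lies in the injective ball. At that signal,
$$
E\big[\hat\rho^{-2}\|\hat\theta-\theta\|^2\big]\ge c\,\delta^2/\varphi^2\to\infty,
$$
which contradicts honesty. This proves Theorem 3. ∎

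Since $m>1/2$, the condition in (b) can fail only when $s<d/2$. The dividing line at $d/2$ that BL noticed in the isotropic model thus reappears for the injective tensor product as $m$ decreases to $1/2$. For that norm we have determined only the order of the minimax risk, not the constant.
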